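# Explicit Linear-Dimension Embeddings of L2 into L1(L2), and into L1 under a Hardness Assumption

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For all constants $\kappa,\zeta>0$, we construct an explicit embedding of $l_2^n$ into an $l_1$-sum of Euclidean blocks of size $O(n^\kappa)$, with distortion $1+\zeta$ and total dimension $O(n)$. Indyk's theorem required dimension $n\log^{O(1)}n$ for blocks of size about $n^{1/2+\kappa}$. Our construction is unconditional.

If E requires nondeterministic circuits of exponential size, the blocks can be removed. Under that assumption we construct, in deterministic polynomial time, a single embedding of $l_2^n$ into $l_1^m$ with distortion $1+\eta$ and $m=n/\eta^{O(1)}$. For constant $\eta$, it can be evaluated in $O(n\log n)$ time.

**Keywords:** norm embeddings, uncertainty principles, extractors, derandomization

## 1. INTRODUCTION

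A linear map between normed spaces has *distortion* $C$ if, after scaling, it multiplies every norm by a factor between $1$ and $C$. A basic fact of geometric functional analysis [6] is that $l_2^n$ embeds into $l_1^m$ with distortion arbitrarily close to $1$ and $m=O(n)$.

The proof uses a random matrix. Finding such a matrix deterministically in polynomial time is a long-standing problem, described as open as recently as [2]. Figure 1 summarizes the progress. Indyk [11] achieved distortion $1+\eta$ with $m=n2^{O((\log\log n)^2)}$. Guruswami, Lee and Razborov [8] achieved linear dimension with growing distortion. Constructions achieving both use polynomially many random bits [9, 12].

The main theorem of [11] concerns an intermediate host space. The $m$ coordinates are divided into blocks, and the norm is the sum of the Euclidean norms of the blocks. That theorem obtains blocks of size about $n^{1/2+\kappa}$ at the price of a polylogarithmic factor in the dimension. The factor is the degree of an extractor, which must be $\Omega(\log n)$ in this range of parameters [17].

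In this paper we remove that factor. For every constant $\kappa>0$ we obtain blocks of size $O(n^\kappa)$, distortion arbitrarily close to $1$, and $m=O(n)$, with no randomness and no assumptions.

We then show that this suffices to combine a polynomial-size list of candidate embeddings into $l_1$, most of them good, into one good embedding. The dimension remains linear, and we never need to learn which candidates are good. Such lists exist under the following standard assumption, which is also used to derive AM = NP [16].

**Hypothesis H.** For some $\beta>0$, some language in $\mathrm{E}=\mathrm{DTIME}(2^{O(\ell)})$ requires nondeterministic circuits of size $2^{\beta\ell}$ at all sufficiently large input lengths $\ell$.

Thus Hypothesis H implies an explicit embedding into $l_1^{O(n)}$. We do not obtain that embedding unconditionally. Both the block embedding and the conditional embedding can be evaluated in $O(n\log n)$ time for constant parameters.

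| Block size | Distortion | Dimension $m$ | Reference | Construction |
|---|---|---|---|---|
| 1 | $1+\eta$ | $O(n)$ | [6] | random |
| 1 | $1+\eta$ | $O(n)$ | [12] | $n^\gamma$ random bits |
| 1 | $\sqrt3$ | $O(n^2)$ | [20] | explicit |
| 1 | $(\log n)^{O(\log\log\log n)}$ | $O(n)$ | [8] | explicit |
| 1 | $1+\eta$ | $n2^{O((\log\log n)^2)}$ | [11] | explicit |
| $n^{1/2+\kappa+o(1)}$ | $1+\eta$ | $n\log^{O(1)}n$ | [11] | explicit |
| $O(n^\kappa)$ | $1+\eta$ | $O(n)$ | this paper | explicit |
| 1 | $1+\eta$ | $O(n)$ | this paper | explicit, assuming H |

**Figure 1:** Embeddings of $l_2^n$. Block size $1$ means that the host is $l_1^m$. The parameters $\eta,\kappa,\gamma>0$ are constants.

### 1.1 Applications

The block embedding is an explicit constant-rate code over the reals. It corrects arbitrary errors in a $1/2-2\zeta$ fraction of its blocks, by convex programming (Remark 5.4).

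It also gives an unconditional improvement for embeddings into $l_1$ that use $n^\gamma$ random bits. Indyk and Szarek [12] obtain $m/n=(1/\gamma\eta)^{O(1/\gamma)}$. We obtain $m/n=(t/\eta)^{O(t)}$ with $t=O(\log(1/\gamma))$ (Corollary 6.4).

### 1.2 Our techniques

Our main result is the following. For a map $F:\mathbb R^n\to(\mathbb R^B)^b$, we write $F_jx$ for the $j$-th block of $Fx$.

**THEOREM 1.1.** *For every integer $t\ge1$ and every $\zeta\in(0,1/2]$, there is a linear map $F:\mathbb R^n\to(\mathbb R^B)^b$ with*
$$m=bB\le n\,(t/\zeta)^{O(t)},\qquad B\le n^{(2/3)^t}(t/\zeta)^{O(1)},$$
*such that every unit vector $x$ satisfies*
$$(1-\zeta)\sqrt b\le\sum_{j=1}^b\|F_jx\|_2\le\sqrt b .$$
*The map can be constructed deterministically in time polynomial in $n$ and $(t/\zeta)^t$, and evaluated in time $(t/\zeta)^{O(t)}n\log n$.*

Already $t=2$ gives $m=n/\zeta^{O(1)}$ and $B\le n^{4/9}/\zeta^{O(1)}$.

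The outline follows [11]. An uncertainty principle spreads the mass of $x$, and an extractor distributes that mass evenly among the blocks. In [11], each coordinate is copied once per extractor seed. The analysis, however, needs only that each seed receive an equal share of the mass.

We therefore group the coordinates into chunks of polylogarithmic length. We encode each chunk by a map of constant rate whose output pieces have nearly equal norms, and let the index of a piece serve as the seed. This small map is a tensor power of a matrix found by exhaustive search. Small inner subspaces appear in [9], and tensoring with respect to block norms comes from [12]. Here they replace the copying step.

With $n^{1-\kappa}$ blocks of size $n^\kappa$, there are enough blocks to use every member of a polynomial-size list of inner embeddings. This is the idea of Justesen's codes [13]. Since the mass is evenly distributed, the bad members affect only a small part of the norm.

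**THEOREM 1.2.** *Fix $c\ge1$, and let $\eta\in(0,1/8]$ and $R\ge1$. Suppose that for every $k$ one can compute, in time polynomial in $k/\eta$, a list of at most $(k/\eta)^c$ rational matrices with $k$ columns and at most $Rk$ rows, such that:*

1. *every $A$ in the list satisfies $\|Ax\|_1\le3\|x\|_2$ for all $x$;*
2. *at least a $1-\eta$ fraction satisfy $(1-\eta)\|x\|_2\le\|Ax\|_1\le(1+\eta)\|x\|_2$ for all $x$.*

*Then one can compute, in time polynomial in $n/\eta$, an embedding of $l_2^n$ into $l_1^m$ with distortion $1+O(\eta)$ and $m\le Rn/\eta^{O(1)}$. The exponents depend on $c$ and on the time needed to compute the list.*

Using hardness assumptions to produce lists of good objects is a known technique [5, 14]. By itself it does not give one embedding. Concatenating the list costs a polynomial factor in the dimension, and selecting from it is problematic because distortion is hard to approximate in the worst case [2]. Theorem 1.2 supplies the missing step. An additional stage based on Hadamard transforms makes the evaluation fast.

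**THEOREM 1.3.** *Assume Hypothesis H. For every $\eta\in(0,1/2]$ one can construct, deterministically and in time polynomial in $n/\eta$, an embedding of $l_2^n$ into $l_1^m$ with distortion $1+\eta$ and $m\le n/\eta^{O(1)}$. It can be evaluated in time $n\log n/\eta^{O(1)}$. The exponents depend on the constants in the hypothesis.*

## 2. PRELIMINARIES

We write $\log n$ for $\max\{1,\log_2n\}$. Error parameters are at most $1/2$, so $\delta^{-O(1)}$ absorbs constant factors. Evaluation time counts arithmetic operations after the map has been constructed. Each of our maps is a rational matrix times a scalar whose square is rational. We pad inputs and blocks with zeros when convenient.

A linear map $F:\mathbb R^n\to(\mathbb R^B)^b$ has *shape* $(n,b,B)$ and *blowup* $bB/n$. It is a *contraction* if $\|Fx\|_2\le\|x\|_2$ for all $x$.

**Definition 2.1.** A contraction $F$ of shape $(n,b,B)$ is *$\delta$-balanced* if every unit vector $x$ satisfies
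$$\sum_{j=1}^b\min\{\|F_jx\|_2^2,\,1/b\}\ge1-\delta .$$

The identity, viewed as one block, is $0$-balanced. So is the *copying map* $x\mapsto(x,\dots,x)/\sqrt b$.

**LEMMA 2.2.** *Let $F$ be $\delta$-balanced, let $x$ be a unit vector, and let $S$ be a set of at most $\alpha b$ blocks. Then*
$$\sum_j\|F_jx\|_2\le\sqrt b,\qquad \sum_{j\notin S}\|F_jx\|_2\ge(1-\alpha-\delta)\sqrt b,\qquad \sum_{j\in S}\|F_jx\|_2\le(\alpha+\delta)\sqrt b .$$

PROOF. The first bound is Cauchy–Schwarz. For the second, use $\sqrt{p/b}\ge\min\{p,1/b\}$, and note that $S$ contributes at most $\alpha$ to the sum in Definition 2.1. The third is the difference of the first two. □

**LEMMA 2.3.** *Let $F$ be $\delta$-balanced, of shape $(n,b,B)$.*

*(a) Apply a contraction of shape $(B,b',B')$ to each block. If all but an $\alpha$ fraction of these contractions are $\delta'$-balanced, then the resulting map, of shape $(n,bb',B')$, is $(\delta+\delta'+\alpha)$-balanced.*

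*(b) The map $F\otimes I_r$, of shape $(nr,b,Br)$, is $\delta$-balanced.*

*(c) Merging the blocks of $F$ in groups of equal size gives a $\delta$-balanced map.*

PROOF. All three maps are contractions.

For (a), let $p_j=\|F_jx\|_2^2$, and write $p_jq_{jh}$ for the squared norm of the $h$-th piece of block $j$. We have
$$\min\{p_jq_{jh},1/(bb')\}\ge\min\{p_j,1/b\}\min\{q_{jh},1/b'\}.$$
Summing over $h$, and over the blocks with a balanced inner map, gives at least $(1-\delta-\alpha)(1-\delta')$.

For (b), the vector of squared block norms is a convex combination of such vectors for $F$, and $p\mapsto\min\{p,1/b\}$ is concave.

Part (c) follows from $\min\{\sum_{h=1}^gp_h,\,g/b\}\ge\sum_{h=1}^g\min\{p_h,1/b\}$. □

**A net.** Given $k$ and $\epsilon$, let $T=\lceil\sqrt k/\epsilon\rceil$ and
$$\mathcal N(k,\epsilon)=\{z/\|z\|_2:\ z\in\mathbb Z^k,\ 0<\|z\|_2\le2T\}.$$
Rounding $Tx$ to an integer vector shows that every unit vector $x$ is within $\epsilon$ of this set. The unit cubes centered at the vectors $z$ lie in a ball of radius $3T$. Comparing volumes gives $|\mathcal N(k,\epsilon)|\le(O(1)/\epsilon)^k$.

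**Sums of signs.** We use three standard facts. Let $Y=\sum_ia_i\sigma_i$, where the $\sigma_i$ are independent random signs and $\sum_i a_i^2=1$.

- **(P1)** $\bigl|\mathbb E|Y|-\sqrt{2/\pi}\bigr|=O(\max_i|a_i|)$. This is the Berry–Esseen theorem in Wasserstein distance [4].
- **(P2)** The average of $N$ independent copies of $|Y|$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-\Omega(\epsilon^2N)}$ [22].
- **(P3)** An $N\times k$ matrix whose entries are independent copies of $Y$ has operator norm at most $\sqrt N+O(\sqrt k)+u$, except with probability $2e^{-\Omega(u^2)}$ [22, Theorem 5.39].

## 3. EXTRACTORS

**Definition 3.1.** Let $l\le a$. A function $E:[a]\times[D]\to[b]$ is an *$(l,\epsilon)$-extractor* if the following holds. Whenever $i$ has a distribution with all probabilities at most $1/l$, and $h\in[D]$ is independent and uniform, the distribution $P$ of $E(i,h)$ satisfies
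$$\sum_{j}\min\{P_j,1/b\}\ge1-\epsilon .$$
Equivalently, $P$ is within total variation distance $\epsilon$ of uniform.

We need two constructions. In each, $D$ can be replaced by a larger power of two by ignoring some seed bits.

**FACT 3.2** (Guruswami, Umans and Vadhan [10]). *For powers of two $2\le l\le a$, there is an explicit $(l,\epsilon)$-extractor with $b\ge l^{3/4}$ and with $D=(\log a/\epsilon)^{O(1)}$ a power of two.*

The second is the expander-based extractor of [7].

**CLAIM 3.3.** *For powers of two $l\le a$, there is an explicit $(l,\epsilon)$-extractor with $b=a$ and with $D=O((a/l)(\log a/\epsilon)^2)$ a power of two.*

PROOF. Identify $[a]$ with a vector space over $\mathbb F_2$, and put $\lambda=\epsilon\sqrt{l/a}$. By [1], there are explicit vectors $z_1,\dots,z_D$, with $D=O((\log a/\lambda)^2)$ a power of two, on which every nontrivial character has average at most $\lambda$ in absolute value. Set $E(i,h)=i+z_h$.

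The input distribution has $l_2$ norm at most $l^{-1/2}$. By Parseval's identity, the output is within $\lambda l^{-1/2}$ of uniform in $l_2$, and hence within $\epsilon$ in $l_1$. □

Call $j\in[b]$ *overloaded* if it has more than $2aD/b$ preimages under $E$.

**CLAIM 3.4.** *An $(l,\epsilon)$-extractor has at most $\epsilon b$ overloaded outputs.*

PROOF. Take $i$ uniform. The probability of each overloaded output exceeds $1/b$ by more than $1/b$, and these excesses sum to at most $\epsilon$. □

The next lemma divides the mass of a short vector among the $D$ seeds. Its blowup does not depend on $n$.

**LEMMA 3.5.** *Fix an integer $c\ge1$. Let $D\le(\log n/\delta)^c$ be a power of two. In time polynomial in $n/\delta$, one can construct a $\delta$-balanced map $G$ of shape $(w,D,v)$, where $w=O(\log^{O(1)}n)$ is a power of two and $Dv/w\le\delta^{-O(1)}$. It can be evaluated in time $\delta^{-O(1)}w\log n$. The implied constants depend on $c$.*

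PROOF. If $1/\delta>(\log n)^{1/10}$, then $D\le\delta^{-11c}$, and the copying map with $w=v=1$ works. Assume from now on that $1/\delta\le(\log n)^{1/10}$.

Put $g=5c$. Let $\epsilon$ be a power of $1/2$ with $\delta/(12g)<\epsilon\le\delta/(6g)$, and let $w_0$ be the least power of two that is at least $(\log n)^{1/4}$. Set
$$v_0=2/\epsilon^2,\qquad D_0=Cw_0/\epsilon^3,$$
where the constant $C$ is a sufficiently large power of two.

*A small matrix.* Let $Z$ be a random $D_0v_0\times w_0$ sign matrix, divided into blocks $Z_h$ of $v_0$ rows. For a unit vector $x$, define
$$X_h=\min\{\|Z_hx\|_2^2/v_0,\,1\}.$$
Each squared coordinate of $Zx$ has mean $1$ and variance at most $2$. Therefore $\mathbb EX_h\ge1-\sqrt{2/v_0}=1-\epsilon$. The $X_h$ are independent, so by Hoeffding's inequality their average is below $1-2\epsilon$ with probability at most $e^{-2\epsilon^2D_0}$.

A union bound and (P3) show that some $Z$ has both of the following properties:

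- the average of the $X_h$ is at least $1-2\epsilon$ for every $x\in\mathcal N(w_0,\epsilon)$;
- the operator norm of $Z$ is at most $(1+\epsilon)\sqrt{D_0v_0}$.

The matrix has $O(w_0^2/\epsilon^5)=O(\log n)$ entries. The net can be listed in time polynomial in $n$, and both properties can be checked exactly. Exhaustive search therefore finds such a $Z$ in polynomial time.

Let $G_0=Z/((1+\epsilon)\sqrt{D_0v_0})$, which is a contraction, and let
$$\Psi(x)=\sum_h\min\{\|(G_0)_hx\|_2^2,\,1/D_0\}.$$
On the net, $\Psi\ge(1-2\epsilon)/(1+\epsilon)^2\ge1-4\epsilon$. For unit vectors $x,x'$, Cauchy–Schwarz gives
$$|\Psi(x)-\Psi(x')|\le\|G_0(x-x')\|_2\,\|G_0(x+x')\|_2\le2\|x-x'\|_2 .$$
Thus $G_0$ is $6\epsilon$-balanced.

*Tensoring.* Start in dimension $w=w_0^g$. For $i=1,\dots,g$, apply $G_0\otimes I_{r_i}$ to every current block, where $r_i=v_0^{i-1}w_0^{g-i}$. By Lemma 2.3(a,b), the result is $6g\epsilon$-balanced, and $6g\epsilon\le\delta$.

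Its blowup is $(D_0v_0/w_0)^g=\delta^{-O(1)}$. Its number of blocks is a power of two, and
$$D_0^g\ge(\log n)^{5c/4}\ge D .$$
Merge the blocks into $D$ groups using Lemma 2.3(c). Each stage costs $O(w_0)=O(\log n)$ operations per output coordinate. □

## 4. UNCERTAINTY PRINCIPLES

**Definition 4.1.** An isometry $W:\mathbb R^n\to\mathbb R^N$ is *$(s,\epsilon)$-spreading* if $\|(Wx)_S\|_2^2\le\epsilon$ for every unit vector $x$ and every set $S$ of at most $s$ coordinates.

Let $H$ denote the normalized symmetric Walsh–Hadamard matrix. If $n$ is a power of $4$, there are $n/2+1$ explicit orthogonal $n\times n$ matrices such that rows from different matrices have inner product $\pm1/\sqrt n$. Each is the identity or the product of $H$ and a diagonal sign matrix (see [3] and [11, Section 4]). The following consequence is from [11].

**LEMMA 4.2.** *If $n$ is a power of $4$ and $L\le n/2$, there is an explicit $(\sqrt n,2/L)$-spreading isometry $W:\mathbb R^n\to\mathbb R^{Ln}$. It can be evaluated in time $O(Ln\log n)$.*

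PROOF. Stack $L$ of these matrices and divide by $\sqrt L$. Before the division, the Gram matrix of any $s\le\sqrt n$ rows has norm at most $1+s/\sqrt n\le2$. □

This lemma is all that Theorem 1.1 needs. For the evaluation time in Theorem 1.3 we use a randomized version that handles much larger sets. For the related explicit restricted isometry problem, the recent construction of [15] reaches exponent $2/3$.

Let $k$ be a power of $4$. Given sign vectors $\sigma=(\sigma_1,\dots,\sigma_L)$ in $\mathbb R^k$, put $\Sigma_i=\mathrm{diag}(\sigma_i)$. Let $W_\sigma$ be obtained by stacking the matrices $H\Sigma_i/\sqrt L$. Call $\sigma$ *$s$-faulty* if there are $i\ne i'$ and a set $T$ of size at most $s$ such that the principal submatrix $(H\Sigma_i\Sigma_{i'}H)_{T,T}$ has norm greater than $1/L$.

**LEMMA 4.3.** *Let $2\le s\le k$. If $\sigma$ is not $s$-faulty, then $W_\sigma$ is $(s,2/L)$-spreading. For an absolute constant $C\ge1$, the fraction of $s$-faulty choices is at most $CL^3\sqrt{s/k}\,\log^2k$. They are recognized by a nondeterministic circuit of size polynomial in $Lk$.*

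PROOF. Suppose $\sigma$ is not faulty, and consider the Gram matrix of at most $s$ rows of $\sqrt L\,W_\sigma$. Its diagonal blocks are identities. Each other block is a submatrix of some $(H\Sigma_i\Sigma_{i'}H)_{T,T}$ with $|T|\le s$, so it has norm at most $1/L$. The Gram matrix thus has norm at most $2$, which proves the first assertion.

For the second, we use the main lemma of Rudelson and Vershynin [19, Section 3]. For $u_1,\dots,u_k\in\{\pm1\}^k$ and independent random signs $\tau_j$, it gives
$$\mathbb E\max_{|T|\le s}\Bigl\|\sum_j\tau_j(u_j)_T(u_j)_T^{\top}\Bigr\|\le C\sqrt s\,\log^2k\ \max_{|T|\le s}\Bigl\|\sum_j(u_j)_T(u_j)_T^{\top}\Bigr\|^{1/2}.$$
Take the $u_j$ to be the rows of $\sqrt kH$. We obtain
$$\mathbb E\max_{|T|\le s}\|(H\Sigma_i\Sigma_{i'}H)_{T,T}\|\le C\sqrt{s/k}\,\log^2k .$$
Now apply Markov's inequality and sum over the pairs $i,i'$.

Finally, the circuit guesses $i,i',T$. Comparing the norm of a rational symmetric matrix with $1/L$ takes polynomial time. □

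## 5. THE CONSTRUCTION

We first show how to turn a spreading map into a balanced one.

**LEMMA 5.1.** *Let $G$ be $\epsilon$-balanced of shape $(w,D,v)$, where $\epsilon\le1/2$. Let $E:[a]\times[D]\to[b]$ be an $(l,\epsilon)$-extractor, and put $N=aw$. From $G$ and $E$ one can construct a contraction $\Phi$ of shape $(N,b,B)$, with blowup at most $2Dv/w$, such that $\Phi W$ is $4\epsilon$-balanced for every $(2lw,\epsilon)$-spreading isometry $W$ into $\mathbb R^N$.*

PROOF. Divide $y\in\mathbb R^N$ into chunks $y_1,\dots,y_a$ of length $w$. Define
$$\Phi_jy=\bigoplus_{(i,h):\,E(i,h)=j}G_hy_i$$
if $j$ is not overloaded, and $\Phi_jy=0$ otherwise. Pad all blocks to length $B=v\lfloor2aD/b\rfloor$. Then $bB\le2aDv$, which gives the blowup bound.

**Expansion.** Each piece $G_hy_i$ is used at most once, and $G$ is a contraction. Hence so is $\Phi$.

**Contraction.** Let $y=Wx$ for a unit vector $x$, and put $p_i=\|y_i\|_2^2$. Call $i$ *light* if $p_i\le1/(2l)$. Fewer than $2l$ chunks are not light, and they contain fewer than $2lw$ coordinates. Since $W$ is spreading,
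$$\mu=\sum_{i\text{ light}}p_i\ge1-\epsilon\ge1/2 .$$
The numbers $p_i/\mu$, for light $i$, therefore form a distribution with probabilities at most $1/l$. Let $P$ be the corresponding output distribution of $E$.

If $G$ divided the mass of each chunk exactly evenly, the light chunks would send mass $\mu P_j$ to block $j$. Define the shortfall
$$e_j=\sum_{\substack{i\text{ light},\ h\\E(i,h)=j}}\Bigl(\frac{p_i}D-\min\Bigl\{\|G_hy_i\|_2^2,\frac{p_i}D\Bigr\}\Bigr)\ge0 .$$
Since $G$ is $\epsilon$-balanced, $\sum_je_j\le\epsilon\sum_ip_i=\epsilon$.

If $j$ is not overloaded, then $\|\Phi_jy\|_2^2\ge\mu P_j-e_j$, and so
$$\min\{\|\Phi_jy\|_2^2,1/b\}\ge\mu\min\{P_j,1/b\}-e_j .$$
By Claim 3.4, the overloaded outputs contribute at most $\epsilon$ to $\sum_j\min\{P_j,1/b\}$. Summing over the other outputs gives
$$\sum_j\min\{\|\Phi_jy\|_2^2,1/b\}\ge\mu(1-2\epsilon)-\epsilon\ge1-4\epsilon .\qquad\square$$

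Evaluating $\Phi$ consists of applying $G$ to each chunk and moving the pieces according to a precomputed table.

**LEMMA 5.2.** *For every $n$ and $\delta$, one can construct in time polynomial in $n/\delta$ a $\delta$-balanced map on $\mathbb R^n$ with blowup $\delta^{-O(1)}$ and block size at most $n^{2/3}\delta^{-O(1)}$. It can be evaluated in time $\delta^{-O(1)}n\log n$.*

PROOF. Pad so that $n$ is a power of $4$. Let $\epsilon\in(\delta/8,\delta/4]$ be a power of $1/2$, and put $L=2/\epsilon$ and $N=Ln$.

Choose a power of two $D\le(\log n/\epsilon)^{O(1)}$ large enough for Fact 3.2 with error $\epsilon$ and any $a\le N$. Let $G$, of shape $(w,D,v)$, be the $\epsilon$-balanced map from Lemma 3.5.

If $L>n/2$ or $\sqrt n<4w$, then $n\le\delta^{-O(1)}$, and the identity map suffices. Otherwise put
$$a=N/w,\qquad l=\sqrt n/(2w),$$
and take $E$ from Fact 3.2. The map $W$ of Lemma 4.2 is $(2lw,\epsilon)$-spreading. By Lemma 5.1, $\Phi W$ is $\delta$-balanced, and
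$$bB\le2N\cdot Dv/w\le n\delta^{-O(1)} .$$
Since $b\ge l^{3/4}$ and $w$ is polylogarithmic in $n$,
$$B\le n^{5/8}(2w)^{3/4}\delta^{-O(1)}\le n^{2/3}\delta^{-O(1)} .$$
The time bounds follow from Lemmas 3.5 and 4.2. □

We now prove the main theorem in a slightly stronger form. The inequality in the introduction follows from it by Lemma 2.2.

**Theorem 1.1 (restated).** *There is a $\zeta$-balanced map on $\mathbb R^n$ with blowup $(t/\zeta)^{O(t)}$ and block size at most $n^{(2/3)^t}(t/\zeta)^{O(1)}$, satisfying the stated time bounds.*

PROOF. Put $\delta=\zeta/t$. Starting from one block of size $n_0=n$, apply Lemma 5.2 to every block, for $t$ rounds. By Lemma 2.3(a), the result is $\zeta$-balanced. Its blowup is $\delta^{-O(t)}$.

For an absolute constant $C$, the block sizes satisfy $n_{i+1}\le n_i^{2/3}\delta^{-C}$. By induction, $n_i\le n^{(2/3)^i}\delta^{-3C}$.

Each round processes at most $n\delta^{-O(t)}$ coordinates, at a cost of $\delta^{-O(1)}\log n$ per coordinate. □

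**REMARK 5.3.** For contractions with $B\le n/2$, polynomial dependence on $1/\zeta$ is necessary. Some unit vector vanishes on $z=\lfloor(n-1)/B\rfloor$ blocks. The lower bound in Theorem 1.1 then forces $(1-\zeta)\sqrt b\le\sqrt{b-z}$, so $z\le2\zeta b$. Since $zB\ge n/2$, we get $m\ge n/(4\zeta)$.

**REMARK 5.4.** Suppose $y$ differs from $Fx$ only on a set $S$ of at most $(1/2-2\zeta)b$ blocks. By Lemma 2.2, every $u\ne0$ satisfies $\sum_{j\in S}\|F_ju\|_2<\sum_{j\notin S}\|F_ju\|_2$. The triangle inequality then shows that $x$ is the unique minimizer of $\sum_j\|F_jx'-y_j\|_2$ over $x'$.

## 6. FROM BLOCKS TO COORDINATES

We first check that there are enough blocks for a polynomial-size list.

**CLAIM 6.1.** *Fix $c$. Let $F$ be a $\delta$-balanced map on $\mathbb R^n$, with $\delta\le1/2$ and block size $k\le n^{1/(c+1)}\eta^{-O(1)}$. Multiplying its blowup by $\eta^{-O(1)}$, and keeping $k$ and $\delta$ unchanged, we may assume that it has $b\ge(k/\eta)^c$ blocks.*

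*Suppose a list of at most $(k/\eta)^c$ entries is then assigned to the blocks cyclically. If an $\alpha$ fraction of the entries are bad, at most a $2\alpha$ fraction of the blocks receive a bad entry.*

PROOF. The map $F$ is injective, so $bk\ge n$. Hence
$$(k/\eta)^c/b\le k^{c+1}\eta^{-c}/n\le\eta^{-O(1)} .$$
Apply the copying map to each block, with the appropriate number of copies. A list of length $M\le b$ then has each entry used at most $\lceil b/M\rceil\le2b/M$ times. □

**LEMMA 6.2.** *Let $F$ be $\delta$-balanced of shape $(n,b,k)$. Suppose that $A_1,\dots,A_b$ satisfy condition 1 of Theorem 1.2, and that all but an $\alpha$ fraction satisfy the inequality in condition 2. Then every unit vector $x$ satisfies*
$$(1-\eta)(1-\alpha-\delta)\le\frac1{\sqrt b}\sum_j\|A_jF_jx\|_1\le1+\eta+3(\alpha+\delta).$$

PROOF. Apply Lemma 2.2 with $S$ the set of exceptional indices. For the lower bound, discard the terms in $S$. For the upper bound, use the factor $3$ on $S$ and the factor $1+\eta$ elsewhere. □

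**Proof of Theorem 1.2.** Apply Theorem 1.1 with $\zeta=\eta$ and a constant $t$ such that $(2/3)^t\le1/(c+1)$. Compute the list for the resulting block size, and assign it as in Claim 6.1. By Lemma 6.2, the map
$$x\mapsto b^{-1/2}\bigoplus_jA_jF_jx$$
sends unit vectors to vectors with $l_1$ norm between $1-4\eta$ and $1+10\eta$. It has at most $Rbk\le Rn\eta^{-O(1)}$ coordinates. □

It remains to produce lists. For a given dimension $k$, call a property of sign strings *$\eta$-typical* if some nondeterministic circuit of size $(k/\eta)^{O(1)}$ accepts every string lacking the property, and accepts at most an $\eta$ fraction of all strings.

**LEMMA 6.3.** *There is a polynomial-time map from sign strings $\sigma$ of length $k^2\eta^{-O(1)}$ to rational matrices $A_\sigma$ with $k$ columns and $O(k/\eta^3)$ rows, with the following properties. Every $A_\sigma$ satisfies condition 1 of Theorem 1.2. The inequality in condition 2 is $\eta$-typical.*

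PROOF. Let $\epsilon$ be a power of $1/2$ that is a sufficiently small constant multiple of $\eta$, up to rounding. Put $N=\lceil Ck/\epsilon^3\rceil$ for a large constant $C$.

Let $Z$ be an $N\times k$ matrix in which each entry is $\epsilon$ times a sum of $1/\epsilon^2$ fresh signs. Let $\theta\le3/2$ be a rational number within $\epsilon$ of $\sqrt{\pi/2}$. Set $A_\sigma=\theta Z/N$ if $Z$ has operator norm at most $2\sqrt N$, and set $A_\sigma=0$ otherwise. Condition 1 follows by Cauchy–Schwarz.

For a unit vector $x$, each coordinate of $Zx$ is a sum of signs with variance $1$ and coefficients at most $\epsilon$ in absolute value. By (P1)–(P3) and a union bound, with probability at least $1-\eta$ we have
$$\bigl|\|A_\sigma x\|_1-1\bigr|\le C_1\epsilon\qquad\text{for all }x\in\mathcal N(k,\epsilon),$$
where $C_1$ is an absolute integer constant. By condition 1, this implies error at most $(C_1+3)\epsilon\le\eta$ on the whole sphere.

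The circuit guesses an integer vector representing a net point that violates the displayed inequality. It checks the violation by comparing squares of rational numbers. □

**COROLLARY 6.4.** *Fix $\gamma\in(0,1)$ and $\eta\in(0,1/8]$, and put $t=\lceil\log_{3/2}(3/\gamma)\rceil$. For sufficiently large $n$, a polynomial-time algorithm using at most $n^\gamma$ random bits produces, with probability at least $1-\eta$, an embedding of $l_2^n$ into $l_1^m$ with distortion $1+O(\eta)$ and $m\le n(t/\eta)^{O(t)}$.*

PROOF. Theorem 1.1 with $\zeta=\eta$ gives blocks of size $O(n^{\gamma/3})$. Apply the same random $A_\sigma$ to every block, which takes $O(n^{2\gamma/3})$ bits. Then use Lemma 6.2 with $\alpha=0$. □

The matrices $A_\sigma$ are dense. To evaluate the embedding quickly, we shrink the blocks further before using them.

**LEMMA 6.5.** *Let $k$ be a power of $4$. There is a polynomial-time map from sign strings $\sigma$ of length $O(k/\eta)$ to contractions $F_\sigma$ on $\mathbb R^k$, all of the same shape. They have blowup $\eta^{-O(1)}$, block size $(\log k/\eta)^{O(1)}$, and evaluation time $\eta^{-O(1)}k\log k$. The property that $F_\sigma$ is $\eta$-balanced is $\eta$-typical.*

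PROOF. Let $\epsilon\in(\eta/8,\eta/4]$ be a power of $1/2$, and put $L=2/\epsilon$ and $N=Lk$. Let $s$ be the largest integer power of two, possibly less than $1$, such that
$$CL^3\sqrt{s/k}\,\log^2k\le\epsilon,$$
where $C$ is the constant in Lemma 4.3. Then $N/s=(\log k/\epsilon)^{O(1)}$.

Choose a power of two $D\le(\log k/\epsilon)^{O(1)}$ large enough for Claim 3.3 with error $\epsilon$, whenever $a\le N$ and $a/l=2N/s$. Take an $\epsilon$-balanced map $G$ of shape $(w,D,v)$ from Lemma 3.5, applied with $n=k$.

If $s<4w$, then $k\le(\log k/\eta)^{O(1)}$, and the identity suffices. Otherwise put $a=N/w$ and $l=s/(2w)$. Apply Lemma 5.1 with the extractor of Claim 3.3, and set $F_\sigma=\Phi W_\sigma$.

This map is always a contraction. Since $b=a$, its block size is at most $2Dv\le2w\epsilon^{-O(1)}$. By Lemmas 4.3 and 5.1, it is $4\epsilon$-balanced unless $\sigma$ is $s$-faulty. Lemma 4.3 bounds the fraction of faulty strings by $\epsilon$ and supplies the circuit. The time bound follows from the fast Hadamard transform and Lemma 3.5. □

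Hypothesis H enters only through the following theorem.

**FACT 6.6** (Shaltiel and Umans [21]; see also [14, 16]). *Assume Hypothesis H. Given $q$, one can compute in time $q^{O(1)}$ a list of $q^{O(1)}$ strings of length $q$ with the following property. For every nondeterministic circuit of size at most $q$, the fraction of the list that it accepts is within $1/q$ of its acceptance probability on a uniform input.*

Take $q=(k/\eta)^{O(1)}$ sufficiently large, and use prefixes of these strings. We obtain a constant $c$ and, for each of Lemmas 6.3 and 6.5, a list of at most $(k/\eta)^c$ strings. At most a $2\eta$ fraction of each list lacks the relevant property.

**Proof of Theorem 1.3.** It suffices to obtain distortion $1+O(\eta)$ for $\eta\le1/100$, and then rescale $\eta$. We compose four maps.

1. Apply Theorem 1.1 with $\zeta=\eta$ and a constant $t$ such that $(2/3)^t\le1/(c+1)$. Pad the block size to a power of $4$. The result is $\eta$-balanced, with block size at most $n^{1/(c+1)}\eta^{-O(1)}$.

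2. Assign the list for Lemma 6.5 to the blocks as in Claim 6.1, and apply the corresponding maps $F_\sigma$. At most a $4\eta$ fraction of the blocks receive a bad map. By Lemma 2.3(a), the composition is $6\eta$-balanced. Its block size is at most $(\log n/\eta)^{c'}$ for a constant $c'$.

3. Apply Theorem 1.1 to each block, with $\zeta=\eta$ and a constant $t$ such that $(2/3)^t\le1/c'$. The composition is $7\eta$-balanced, with block size $k\le\eta^{-O(1)}\log n$.

4. This block size again satisfies the hypothesis of Claim 6.1. Assign the list for Lemma 6.3 to the blocks, and apply the matrices $A_\sigma$. Lemma 6.2, with $\delta=7\eta$ and $\alpha=4\eta$, shows that the resulting map into $l_1$ has distortion $1+O(\eta)$.

Each step multiplies the dimension by $\eta^{-O(1)}$ and can be constructed in time polynomial in $n/\eta$. The first three steps cost $\eta^{-O(1)}\log n$ operations per coordinate. The last costs $O(k)$ operations per output coordinate, which is within the same bound. □

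## 7. REFERENCES

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 1992.

[2] V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

[3] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proceedings of the London Mathematical Society*, 1997.

[4] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[5] M. Cheraghchi, A. Shokrollahi, and A. Wigderson. Computational hardness and explicit constructions of error correcting codes. *Allerton Conference*, 2006.

[6] T. Figiel, J. Lindenstrauss, and V. D. Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 1977.

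[7] O. Goldreich and A. Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. *Random Structures and Algorithms*, 1997.

[8] V. Guruswami, J. R. Lee, and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010.

[9] V. Guruswami, J. R. Lee, and A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*, 2008.

[10] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

[11] P. Indyk. Uncertainty principles, extractors, and explicit embeddings of L2 into L1. *STOC*, 2007.

[12] P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. *RANDOM*, 2010.

[13] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 1972.

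[14] A. Klivans and D. van Melkebeek. Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM Journal on Computing*, 2002.

[15] C. Kümmerle and D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

[16] P. B. Miltersen and N. V. Vinodchandran. Derandomizing Arthur–Merlin games using hitting sets. *Computational Complexity*, 2005.

[17] J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*, 2000.

[19] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 2008.

[20] W. Rudin. Trigonometric series with gaps. *Journal of Mathematics and Mechanics*, 1960.

[21] R. Shaltiel and C. Umans. Simple extractors for all min-entropies and a new pseudorandom generator. *Journal of the ACM*, 2005.

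[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012.
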